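# The Effective Noise of Blade: A Square-Root Law for Statistical Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Blade replaces the Jacobian of a black-box forward model by a regression slope fitted to its own ensemble. It is run with a hand-tuned effective noise $\tilde\sigma$ below the true noise $\sigma$. We ask how this parameter must scale. When the set of states that fit the data is curved, the slope collapses, and Blade's steady states resolve the data only to order $\sqrt{\tilde\sigma}$. As $\sigma\to0$, their total variation distance to the posterior tends to one whenever $\tilde\sigma\gg\sigma^2$, for every coupling strength and however weak the curvature. The exponent is sharp: for a scalar observation with nonlinearity of size $\varepsilon$, a choice $\tilde\sigma\asymp\sigma^2$ reduces the distance to $O(\varepsilon+\sigma)$. In a solvable family, the residual scales as $\tilde\sigma$, $\tilde\sigma^{1/2}$, $\tilde\sigma^{1/3}$ or $1$ as the nonlinearity grows. For a fixed finite ensemble, no tuning recovers the joint target of the likelihood step.

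## 1 Introduction

Many inverse problems supply a simulator $\mathcal G:\mathbb R^n\to\mathbb R^m$ but not its derivative. Given data $y$, noise level $\sigma$ and a prior $p\propto e^{-g}$, the goal is to sample

$$\pi_\sigma(x)\propto\exp\Big(-g(x)-\frac{|r(x)|^2}{2\sigma^2}\Big),\qquad r(x)=\mathcal G(x)-y. \tag{1}$$

Blade (Zheng et al., 2025) alternates a diffusion prior step with an ensemble likelihood step that only evaluates $\mathcal G$. Its authors weight the likelihood with an *effective observation noise* $\tilde\sigma$. For their main variant they use $0.17$ when $\sigma=1$ and $0.3$ when $\sigma=2$. They tune it by calibration and suggest that it offsets smoothing caused by linearization. **Which noise level does Blade realize when it is given $\tilde\sigma$?**

For linear $\mathcal G$ the answer is $\tilde\sigma$. One might expect a small nonlinearity to change this by a factor close to one. We show that it changes the exponent. Our results are the following.

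- Steady states that are not flat have Fisher information $O(1+1/\tilde\sigma)$, uniformly in the coupling strength. On curved problems, sampling the posterior therefore requires $\tilde\sigma=O(\sigma^2)$ (Theorem 1).
- For weakly nonlinear scalar observations, Blade approximately samples the posterior of a different noise level, of order $\sqrt{\tilde\sigma}$. Tuning then works uniformly as $\sigma\to0$ (Theorem 2).
- With finitely many particles, the likelihood step becomes singular to its joint target under every tuning (Theorem 3).
- Beyond an explicit threshold of nonlinearity, an exactly solvable steady state fails to fit the data for every $\tilde\sigma$ (Theorem 4).

## 2 Background

**Split Gibbs sampling.** This method (Vono et al., 2019) couples the state $x$ to a copy $z$ at a scale $\rho$. The likelihood step targets $\pi^{Z|X=x}(z)\propto\exp(-|r(z)|^2/2\sigma^2-|z-x|^2/2\rho^2)$. The prior step draws from

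$$P(z,dx')\propto\exp\big(-g(x')-|x'-z|^2/2\rho^2\big)\,dx',$$

which a reverse diffusion can do (Wu et al., 2024). We take the prior step to be exact.

**Statistical linearization.** Blade, the ensemble Kalman sampler (EKS; Garbuno-Inigo et al., 2020a) and gradient-free ALDI (Garbuno-Inigo et al., 2020b) all replace $D\mathcal G$ by the least-squares slope $A=\operatorname{Cov}(\mathcal G(z),z)C^{-1}$, where $C=\operatorname{Cov}(z)$.

**Nonlinear forward models.** The ensemble Kalman filter does not reproduce nonlinear posteriors (Ernst et al., 2015), and neither does EKS (Ding and Li, 2021). Calvello et al. (2024) bound the filter's error for near-linear models at fixed noise. Dunbar et al. (2022) study rapidly oscillating perturbations and note that the nonlinear invariant measure of EKS is not known explicitly. Zheng et al. (2025) bound Blade's error in terms of a linearization error that is assumed bounded. Liu et al. (2027) attribute bias in Blade partly to linearization and noise scaling. We know of no earlier result on how these samplers' steady states scale with the noise on a curved problem.

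## 3 Method

### 3.1 Steady states of the alternating scheme

In the large-ensemble limit, the particle anchored at $x$ follows

$$dz_t=-C\big[B\,r(z_t)+\rho^{-2}(z_t-x)\big]dt+\sqrt{2C}\,dW_t, \tag{2}$$

where the *gain* $B=A^\top/\tilde\sigma^2$ and the covariance satisfy

$$C=\operatorname{Cov}(z),\qquad \tilde\sigma^2CB=\operatorname{Cov}(z,r(z)). \tag{3}$$

For fixed $(B,C)$, a *frozen cycle* draws $z$ from an invariant law of (2) and then draws $x'\sim P(z,\cdot)$.

A **steady state** is a frozen cycle with square-integrable $x$ and $z$ such that $x'$ has the law of $x$, (3) holds, and $C\succ0$. Its output $q$ is the law of $x$. Steady states are thus the fixed points of Blade when each likelihood step is run to equilibrium.

Blade anneals $\rho$ towards zero. In this limit, frozen cycles converge to

$$dx_t=-\big[\nabla g(x_t)+B\,r(x_t)\big]dt+\sqrt2\,dW_t \tag{4}$$

(Lemma 5). A steady state with $\rho=0$ is a square-integrable invariant law of (4) that satisfies (3) with $z=x$.

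### 3.2 Collapse of the fitted slope

The mechanism can be described informally. The likelihood force removes ensemble variance at the rate $\operatorname{tr}(ACA^\top)/\tilde\sigma^2$, while the noise restores it at a bounded rate. In a steady state, therefore, $\operatorname{tr}(ACA^\top)=O(\tilde\sigma^2)$.

For linear $\mathcal G$, the ensemble meets this constraint by becoming thin. An ensemble spread along a curved level set is thick in every direction, so the slope must shrink instead. Then $A=O(\tilde\sigma)$, and the gain is of order $1/\tilde\sigma$ rather than $1/\tilde\sigma^2$. This resembles the bias of regression under feedback in closed-loop identification (Gustavsson et al., 1977).

### 3.3 Theoretical analysis

Appendix A contains the assumptions and proofs. Assumption 1 asks for smoothness, with constants $L$ for $\nabla g$ and $\ell$ for $\mathcal G$, and for convexity of $g$ at large distances up to a defect $\beta$. Assumption 2 asks that $\{\mathcal G=y\}$ be a regular level set with no part of positive measure in a hyperplane.

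**Theorem 1 (Resolution limit).** *Under Assumption 1, every steady state with $\rho\ge0$ satisfies*

$$\int\frac{|\nabla q|^2}{q}\le5n\left(L+\frac{2\ell}{\tilde\sigma}\sqrt{\frac{2n+\beta/2}{\lambda_{\min}(C)}}\right).$$

*Suppose also that Assumption 2 holds. Then $\mathrm{TV}(q,\pi_\sigma)\to1$ along any sequence of steady states with $\sigma\to0$ and $\tilde\sigma/\sigma^2\to\infty$, whatever the values of $\rho$.*

**Remark.** The conclusion covers the untuned choice $\tilde\sigma=\sigma$ and every fixed multiple of it. It holds with an infinite ensemble and a perfect prior, and it does not weaken as $\rho\to0$.

For $m=1$, define the *realized noise* $s=|B|^{-1/2}=\tilde\sigma/\sqrt{|A|}$. The next theorem shows that the threshold $\sigma^2$ is attained.

**Theorem 2 (Square-root law).** *Let $g$ satisfy Assumption 1. Let $\mathcal G(x)=x_n+\varepsilon h(x)$ with $h\in C^2$, $h(0)=0$, $|\nabla h|\le1$ and $\|\nabla^2h\|\le1$. There are $c,\varepsilon_0>0$, depending only on $g$ and $y$, such that the following hold for $\varepsilon\in[0,\varepsilon_0]$.*

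*(a) For $\tilde\sigma\le\varepsilon_0$, steady states with $\rho=0$ exist. Each satisfies*

$$\mathrm{TV}(q,\pi_s)\le c(\varepsilon+s),\qquad \tilde\sigma^2/c\le s^2\le c\,\tilde\sigma(\tilde\sigma+\varepsilon).$$

*(b) If Assumption 2 holds, then $s\asymp\sqrt{\tilde\sigma}$ as $\tilde\sigma\to0$, with constants depending on $\mathcal G$.*

*(c) For $\sigma\le\varepsilon_0$ and all sufficiently small $\rho\ge0$, some $\tilde\sigma$ admits a steady state with $s=\sigma$ and $\mathrm{TV}(q,\pi_\sigma)\le c(\varepsilon+\sigma)$. Under Assumption 2, this $\tilde\sigma$ is of order $\sigma^2$ as $\sigma\to0$.*

**Remark.**

**Interpretation of the effective noise.** The proof gives

$$s^2=\big(1+O(\varepsilon+s)\big)\;\tilde\sigma\cdot\operatorname{sd}_q\big(B\cdot x/|B|\big).$$

So the realized noise is the geometric mean of the effective noise and the thickness of the ensemble. The states in (c) obey the rule $\tilde\sigma^2=\sigma^2|A|$, which rescales the fitted slope to unit length, the length of the linear part of $\mathcal G$.

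**Comparison to prior work.** Ding and Li (2021) observe inconsistency without a rate. Theorems 1 and 2 show that the limits $\varepsilon\to0$ and $\sigma\to0$ do not commute. On one and the same curved problem, the small-noise error is maximal without tuning and $O(\varepsilon)$ with it. Bounds at fixed noise do not reveal this.

We now turn to $J$ particles. Let $C$ and $K$ be the empirical versions of $\operatorname{Cov}(z)$ and $\operatorname{Cov}(z,r(z))$, normalized by $1/J$, and let $\bar z$ be the ensemble mean. Blade's main likelihood step, with the correction of Nüsken and Reich (2019), is

$$dz^{j}=-\Big[\frac{K\,r(z^j)}{\tilde\sigma^2}+\frac{C(z^j-x^j)}{\rho^2}-\frac{n+1}{J}(z^j-\bar z)\Big]dt+\sqrt{2C}\,dW^j. \tag{5}$$

Its target is $\pi^\otimes_\sigma=\bigotimes_j\pi^{Z|X=x^j}$. This law is invariant when $\mathcal G$ is linear and $\tilde\sigma=\sigma$.

**Theorem 3 (Finite ensembles).** *Let Assumptions 1 and 2 hold. Fix $J\ge2$, $\rho>0$, the anchors and the initial ensemble. Let $\bar\mu$ be the law of the ensemble at a uniformly random time in $[0,T]$. Then*

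$$\lim_{\sigma\to0}\ \inf_{\tilde\sigma>0,\ T\ge1}\mathrm{TV}(\bar\mu,\pi_\sigma^\otimes)=1.$$

**Remark.** With equal anchors, (5) is gradient-free ALDI for a Gaussian prior, so the theorem covers that method too. It concerns the joint law at fixed $J$, whereas Theorem 2 concerns one particle at $J=\infty$.

## 4 A controlled setting

Strong nonlinearity can be examined in a family with closed-form steady states. Write $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, and let

$$g(x)=g_0(u)+v^2/2,\qquad\mathcal G(x)=v+h(u),$$

with $g_0$ and $h$ even and Assumption 1 in force. Put $S_0=\operatorname{Var}_p(h)$ and $S_1=\mathbb E_p|\nabla h|^2$.

**Theorem 4 (Phase diagram).** *For each $\tilde\sigma>0$, exactly one steady state with $\rho=0$ is symmetric under $u\mapsto-u$. It is a total variation limit of steady states with $\rho>0$. Its $u$-marginal equals the prior's. As $\tilde\sigma\to0$:*

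| Nonlinearity | Asymptotics of $\operatorname{Var}_q(r)$ |
|---|---|
| $S_0=0$ | $\tilde\sigma^2$ |
| $0<S_0<1$ | $(1+S_1)\sqrt{S_0/(1-S_0)}\;\tilde\sigma$ |
| $S_0=1$ | $\big((1+S_1)\tilde\sigma\big)^{2/3}$ |
| $S_0>1$ | $S_0-1$ |

*Moreover, $\operatorname{Var}_q(r)>S_0-1$ for every $\tilde\sigma$.*

Under the posterior, $\operatorname{Var}(r)\sim\sigma^2$ in all four cases. For a standard Gaussian prior on $\mathbb R^2$ and $\mathcal G=v+a\cos u$, the transition occurs at $a=\sqrt2/(1-e^{-1})\approx2.24$.

The posterior marginal of $u$ is proportional to $\exp\big(-g_0-(y-h)^2/(2+2\sigma^2)\big)$. If $y\ne0$ and a nonconstant $h$ is scaled by $\varepsilon$, this differs from the prior at first order in $\varepsilon$. The term $\varepsilon$ in Theorem 2 is therefore sharp.

## 5 Conclusion

Blade's effective noise compensates for a regression slope that collapses on curved level sets. At small noise it must be at most of order $\sigma^2$. That order suffices for weakly nonlinear scalar observations, while for strong nonlinearity no value may suffice.

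The analysis has limits. We do not prove that the iterations converge to a steady state, and the positive result covers only $m=1$. Blade's reported experiments use $J\ll n$ and finitely many discrete steps, so our results do not predict its tuned values. A natural next question is whether normalizing the singular values of $A$ extends Theorem 2(c) to vector observations.

## A Theory

### A.1 Notation

We write $|a|_C^2=a^\top Ca$, $\mathcal I(q)=\int|\nabla q|^2/q$ and $D_{\rm FI}(\mu\|\nu)=\mathbb E_\mu|\nabla\log(\mu/\nu)|^2$. The variance of a vector is the trace of its covariance, and $\|\cdot\|_p$ is the $L^p$ norm. The constant $c$ may change from line to line. We use two published facts.

**(F1)** (Bogachev and Röckner, 1995.) Let $q$ be a probability solution of $\Delta q+\operatorname{div}(Fq)=0$ with $F\in L^2(q)$. Then $\mathcal I(q)<\infty$, and $-\nabla\log q$ is the projection of $F$ onto the $L^2(q)$-closure of gradients of test functions. In particular, if $q$ has second moments and $\nabla U$ grows at most linearly, then

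$$\mathbb E_q|\nabla\log q+\nabla U|^2\le\mathbb E_q|F-\nabla U|^2 .$$

**(F2)** (Bakry et al., 2008.) Suppose $x\cdot\nabla U\ge a|x|^2-c$ with $a>0$, and $|\nabla U|\le c(1+|x|)$. Then $\nu\propto e^{-U}$ has a Poincaré constant $C_P$ bounded in terms of $a$, $c$ and the dimension.

Applying any Poincaré inequality to $\sqrt{d\mu/d\nu}$ gives $\mathrm{TV}(\mu,\nu)^2\le C_PD_{\rm FI}(\mu\|\nu)/4$.

### A.2 Proofs

**Assumption 1.** The functions $g$ and $\mathcal G$ are $C^2$, with $\|\nabla^2g\|\le L$, $\|D\mathcal G\|\le\ell$ and $D^2\mathcal G$ bounded. For some $\alpha>0$ and $\beta\ge0$,

$$\langle\nabla g(x)-\nabla g(x'),x-x'\rangle\ge\alpha|x-x'|^2-\beta .$$

**Assumption 2.** We have $m<n$, and $\mathcal M=\{r=0\}$ is nonempty. For some $\kappa>0$, $D\mathcal G\,D\mathcal G^\top\succeq\kappa^2I$ on $\{|r|\le\kappa\}$. Every hyperplane meets $\mathcal M$ in a set of zero $(n-m)$-dimensional measure.

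**Remark.** Assumption 1 admits any compactly supported data distribution convolved with a Gaussian. This is the law of an exact diffusion prior stopped at a positive noise level.

**Lemma 1 (Small-noise posterior).** *Under both assumptions, as $\sigma\to0$, the law of $(x,r(x)/\sigma)$ under $\pi_\sigma$ converges to $\pi_0\otimes\mathcal N(0,I_m)$, where $\pi_0$ has a density on $\mathcal M$. For each $\omega>0$ there is $\lambda_0>0$ such that, for small $\sigma$, $\mathrm{TV}(q,\pi_\sigma)\le1-\omega$ implies $\operatorname{Cov}_q(x)\succeq\lambda_0I$.*

*Proof.* The first claim is Laplace's method (compare Hwang, 1980). Cover $\mathbb R^n$ by balls of a small fixed radius. On a ball meeting $\{|r|\le\kappa/2\}$, the map $r$ extends to a chart of uniformly bounded distortion, so $\int e^{-|r|^2/2\sigma^2}\le c\sigma^m$ there. On the other balls the integrand is at most $e^{-\kappa^2/8\sigma^2}$. The Gaussian tails of $p$ give tightness, and the coarea formula identifies the limit.

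For some $a>0$ and all small $\sigma$, every slab of half-width $a$ has $\pi_\sigma$-mass at most $\omega/2$. Otherwise a sequence of shrinking slabs would converge to a hyperplane of positive $\pi_0$-mass. Hence $q$ puts mass at least $\omega/2$ outside every such slab, and $\lambda_0=a^2\omega/2$ works. ∎

**Lemma 2 (Variance balance).** *Every steady state satisfies*

$$\tilde\sigma^2\operatorname{tr}(B^\top CB)+\alpha\operatorname{Var}(x)+\frac{\operatorname{Var}(z-x)}{2\rho^2}\le N:=2n+\beta/2,$$

*where the last term on the left is omitted if $\rho=0$.*

*Proof.* Apply Itô's formula to $|z-\mathbb Ez|^2_{C^{-1}}$ in stationarity and use (3). Then integrate by parts in $P(z,\cdot)$. The two results are

$$\tilde\sigma^2\operatorname{tr}(B^\top CB)+\rho^{-2}\operatorname{tr}\operatorname{Cov}(z,z-x)=n,$$

$$\operatorname{tr}\operatorname{Cov}(x',\nabla g(x'))+\rho^{-2}\operatorname{tr}\operatorname{Cov}(x',x'-z)=n.$$

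Since $\operatorname{Var}(x')=\operatorname{Var}(x)$, the two terms multiplying $\rho^{-2}$ sum to $\frac12[\operatorname{Var}(z-x)+\operatorname{Var}(x'-z)]$. Assumption 1, applied to two independent copies of $x$, gives $\operatorname{tr}\operatorname{Cov}(x,\nabla g(x))\ge\alpha\operatorname{Var}(x)-\beta/2$. Adding the two identities proves the claim. For $\rho=0$, apply Itô's formula to $|x-\mathbb Ex|^2$ in (4). ∎

**Lemma 3 (One step).** *Replace $Br$ in (2) by a $\Lambda$-Lipschitz field $F$ with $\rho^2\Lambda\le1/2$. Then (2) has a unique invariant law $Q(x,\cdot)$. Variables $z(x)\sim Q(x,\cdot)$ and $\xi\sim\mathcal N(0,I)$ can be coupled so that*

$$\|z(x+d)-z(x)-d\|_2\le2\rho^2\Lambda|d|,$$

$$\|z(x)-x+\rho^2F(x)-\rho\xi\|_4\le c\rho^3(1+\rho|F(x)|).$$

*Here $c$ depends only on $n$, $\Lambda$ and the condition number of $C$.*

*Proof.* The drift contracts $|\cdot|_{C^{-1}}$. So for each $x$ there is a unique stationary solution driven by a common two-sided Brownian motion.

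For the first bound, let $\Delta=z(x+d)-z(x)-d$ and $f=|d|$. For the second, let $z^0=x-\rho^2F(x)+\rho\xi$ be the stationary solution with $F$ frozen at $F(x)$, and let $\Delta=z(x)-z^0$ and $f=|z^0-x|$. In both cases,

$$\tfrac12\tfrac{d}{dt}|\Delta|^2_{C^{-1}}\le-\tfrac1{2\rho^2}|\Delta|^2+\Lambda|\Delta|f .$$

Taking expectations gives the first bound. For the second, multiply by $|\Delta|^2_{C^{-1}}$, take expectations and use Hölder's inequality. ∎

The next proof combines a shift coupling (compare Wang, 2014) with the averaging of scores behind Stam's (1959) inequality.

**Lemma 4 (Fisher information).** *Let $q$ be square-integrable and invariant for a frozen cycle or for (4). Then $\mathcal I(q)\le5n\Gamma$, where $\Gamma=L+2\ell\|B\|$. If $\rho>0$, then also $\mathcal I(q)\le n(L+\rho^{-2})$.*

*Proof.* For (4), fact (F1) gives $\mathcal I(q)=\mathbb E\operatorname{div}(\nabla g+Br)\le n\Gamma$.

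Let $\rho>0$, fix a unit vector $e$, and set $\zeta=\partial_eg(x')+e\cdot(x'-z)/\rho^2$. Integration by parts gives $\mathbb E[\zeta\mid z]=0$ and $\mathbb E\zeta^2\le L+\rho^{-2}$. It also shows that $k=-\partial_e\log q$ satisfies $k(x')=\mathbb E[\zeta\mid x']$. Hence $\mathcal I_e:=\mathbb Ek^2\le L+\rho^{-2}$, which is the second claim. Put $t=\rho^2\Gamma$. If $t>1/2$, then $\mathcal I_e\le3\Gamma$ and we are done.

Suppose $t\le1/2$. Then $P(z,\cdot)$ is strongly log-concave, with Poincaré constant at most $2\rho^2$. Let $\eta$ and $\gamma$ be $x'$ and $\partial_eg(x')$ centered conditionally on $z$. Then

$$\zeta=e\cdot\eta/\rho^2+\gamma,\qquad\mathbb E[\eta\eta^\top\mid z]\preceq2\rho^2I,\qquad\mathbb E\gamma^2\le2\rho^2L^2.$$

For $\varphi\in C_c^\infty$ we have $\nabla P\varphi(z)=\rho^{-2}\mathbb E[\varphi(x')\eta\mid z]$, and $\nabla^2P\varphi$ is bounded. By Lemma 3, write $z(x+\tau e)=z+\tau(e+\Delta_\tau)$ with $\|\Delta_\tau\|_2\le2\rho^2\ell\|B\|$. Draw $x'$ independently of $(x,\Delta_\tau)$ given $z$. Since $q\in W^{1,1}$,

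$$\mathbb E[k(x)\varphi(x')]=\lim_{\tau\to0}\frac{\mathbb E[QP\varphi(x+\tau e)-QP\varphi(x)]}{\tau}=\lim_{\tau\to0}\frac{\mathbb E[\varphi(x')(e+\Delta_\tau)\cdot\eta]}{\rho^2}.$$

So $\mathbb E[\varphi(x')k(x')]$ equals both $\mathbb E[\varphi(x')\zeta]$ and $\lim_\tau\mathbb E[\varphi(x')(k(x)+\gamma-\Delta_\tau\cdot\eta/\rho^2)]$. Averaging these with weights $t$ and $1-t$ gives

$$\mathbb E[\varphi(x')k(x')]=\lim_{\tau\to0}\mathbb E\big[\varphi(x')\{(1-t)k(x)+M_\tau\}\big],$$

where $M_\tau=(1-t)(\gamma-\Delta_\tau\cdot\eta/\rho^2)+t\zeta$. This variable is centered given $(x,z,\Delta_\tau)$, so it is orthogonal to $k(x)$. It satisfies $\|M_\tau\|_2\le(\sqrt2+\sqrt{3/2})\rho\Gamma$.

Taking the supremum over $\|\varphi\|_{L^2(q)}\le1$ yields $\mathcal I_e\le(1-t)^2\mathcal I_e+7\rho^2\Gamma^2$. Therefore $\mathcal I_e\le7\Gamma/(2-t)\le5\Gamma$. Sum over an orthonormal basis. ∎

**Proof of Theorem 1.** Lemma 2 gives $\|B\|^2\le N/(\tilde\sigma^2\lambda_{\min}(C))$. Lemma 4 then gives the Fisher bound.

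Suppose $\mathrm{TV}(q,\pi_\sigma)\le1-\omega$ along a subsequence. Lemmas 1 and 2 give $\sqrt{\lambda_{\min}(C)}\ge\sqrt{\lambda_0}-\rho\sqrt{2N}$. If $\rho\le\sqrt{\lambda_0/8N}$, use the Fisher bound. Otherwise use $\mathcal I(q)\le n(L+\rho^{-2})$. In both cases, $\mathcal I(q)\le c(1+1/\tilde\sigma)=o(\sigma^{-2})$.

By Lemma 1, choose $R$ such that $E=\{|r|<R\sigma,\ |x|\le R\}$ has $\pi_\sigma(E)\ge1-\omega/2$ for small $\sigma$. Then $q(E)\ge\omega/2$.

Fix a smooth cutoff $\chi\ge0$, compactly supported in $\{|r|<\kappa\}$ and equal to one on $\{|r|\le\kappa/2,\ |x|\le R\}$. Let $X=\chi\nabla r_1/|\nabla r_1|^2$, and let $\psi$ be the first component $r_1$ clipped to $[-R\sigma,R\sigma]$. Then

$$q(E)\le\int q\,X\cdot\nabla\psi=-\int\psi\,(q\operatorname{div}X+X\cdot\nabla q)\le c\sigma\big(1+\sqrt{\mathcal I(q)}\big)\to0.$$

This is a contradiction. ∎

**Lemma 5 (Small coupling).** *Let $\mathcal B$ be a compact set of gains. Suppose that, for some $T$ and $M$, all solutions of (4) with $B\in\mathcal B$ satisfy $\|x_T\|_4\le|x_0|/4+M$. Then (4) has a unique invariant law $q_B$. Its slope $a(B)=\operatorname{Cov}(x)^{-1}\operatorname{Cov}(x,r)$ is continuous in $B$.*

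*Suppose also that a continuous equation $\Phi(B,a(B))=0$ has nonzero Brouwer degree on $\mathcal B$, viewed as a domain in coordinates. Then, for small $\rho$, some stationary frozen cycle satisfies $C=\operatorname{Cov}(z)$ and the same equation with the slope computed from $z$. As $\rho\to0$, its output accumulates in total variation only at laws $q_B$ that solve the original equation.*

*Proof.* The moment condition and ellipticity give existence and uniqueness of $q_B$, with uniformly bounded fourth moments. Tightness and uniqueness give continuity. Restrict $C$ to a compact convex set $\mathcal C$ of positive definite matrices whose interior contains every $\operatorname{Cov}(q_B)$.

The kernel $P$ is the case $F=\nabla g$, $C=I$ of Lemma 3. Applying that lemma to both steps gives

$$x'=x-\rho^2[\nabla g(x)+Br(x)]+\sqrt2\rho\,\xi+O_{L^4}\big(\rho^3(1+|x|)\big).$$

This is an Euler step for (4) with an added local error. By Gronwall's inequality, $\lfloor t/\rho^2\rfloor$ cycles can be coupled to within $c_t\rho(1+|x_0|)$ of $x_t$ in $L^4$.

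For small $\rho$, the chain therefore inherits the moment condition, with $1/2$ in place of $1/4$. It has a positive transition density, and its kernel is weakly continuous in $(x,B,C)$. So it has a unique invariant law, continuous in $(B,C)$, with uniformly bounded fourth moments.

Every limit point as $\rho\to0$ is invariant for (4). Hence the laws of $x$ and $z$ converge to $q_B$, with their second moments, uniformly on $\mathcal B\times\mathcal C$. Lemma 4 bounds $\sqrt q$ in $H^1$, so the law of $x$ also converges in total variation.

The two equations thus converge uniformly to $\big(\Phi(B,a(B)),\,C-\operatorname{Cov}(q_B)\big)=0$. Deforming $\operatorname{Cov}(q_B)$ to a constant inside $\mathcal C$ shows that this system has nonzero degree. The degree persists for small $\rho$. ∎

**Proof of Theorem 2.** Write $B=be$ with $|e|=1$ and $b=s^{-2}$. Let $\Pi$ project onto $e^\perp$, and set $w=\Pi x$ and $v=e\cdot x$. In Steps 1–4, $q$ is a square-integrable invariant law of (4), with $C=\operatorname{Cov}(x)$ and $K=\operatorname{Cov}(x,r)$.

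*Step 1: second moments.* Suppose that $K=tCe$ for some real $t$, that $\operatorname{Var}(x)\le c$, and that $|e_n|_C\le\delta$ with $\delta$ small. Itô's formula for $(a\cdot(x-\mathbb Ex))^2$ gives

$$|a|^2=\operatorname{Cov}(a\cdot x,a\cdot\nabla g)+bt\,(a\cdot e)\,a^\top Ce .$$

The covariance term is at most $c|a||a|_C$ in absolute value. Taking $a=e$ gives $b|t||e|_C^2\le c$. Taking $a=e_n$ gives $b|t|\delta|e|_C\ge1/2$, and in particular $b>0$. Dividing these bounds, then taking $a=e$ and $a=\Pi e_n$, we obtain

$$|e|_C\le c\delta,\qquad bt|e|_C^2=1+O(\delta),\qquad|\Pi e_n|\le c\delta. \tag{6}$$

*Step 2: confinement.* Let $\theta=\alpha/16L\le1/16$. Suppose that $e$ is within $\theta$ of $\pm e_n$, that $\varepsilon\le\theta$, and that $b\ge b_0$ for a large constant $b_0$. Then $|v|\le2(|r|+|y|)+4\theta|w|$ and $|\partial_e\mathcal G|\ge7/8$. The generator $\mathcal L$ of (4) satisfies

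$$\mathcal L|w|^2\le c(1+r^2)-\alpha|w|^2,$$

$$\mathcal Lr^2=2|\nabla\mathcal G|^2-2b(\partial_e\mathcal G)r^2+O\big(|r|(1+|w|+|r|)\big).$$

Near $-e_n$, these give $\mathbb E|w|^2\le c(1+\mathbb Er^2)$ and $0\ge1+b\,\mathbb Er^2-c(1+\mathbb E|w|^2)/b$. This is impossible for large $b_0$.

On the cap $\mathcal E=\{|e-e_n|\le\theta\}$, they give $\mathcal Lr^2\le c+c|w|^2/b-br^2$. So $V=1+|w|^2+r^2\asymp1+|x|^2$ satisfies $\mathcal LV\le c-V/c$. Since $|\nabla V|^2\le cV$, the function $V^2$ satisfies an inequality of the same form. Thus the moment condition of Lemma 5 holds, and

$$\mathbb E|x|^2\le c,\qquad\mathbb Er^2\le cs^2,\qquad|e_n|_C\le c(\varepsilon+s). \tag{7}$$

*Step 3: comparison with $\pi_s$.* Call $q$ *aligned* if $e\in\mathcal E$, $K=tCe$, and $\delta=\varepsilon+s$ is small. By (7), an aligned law satisfies (6). So $t>0$, and $q$ is a steady state with $\tilde\sigma^2=ts^2$. Also $1/2\le b\,e\cdot K\le c|e|_C/s$. Hence

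$$s^2=(1+O(\delta))\,\tilde\sigma|e|_C,\qquad s/c\le|e|_C\le c(\varepsilon+s). \tag{8}$$

This implies the bounds on $s^2$ in (a). By (6), we also have $|\nabla\mathcal G-e|\le c\delta$.

Let $\bar v=\mathbb Ev$ and $p_0(w)\propto e^{-g(w+\bar ve)}$. Let $\nu$ be the law under which $w\sim p_0$ and $r\sim\mathcal N(0,s^2)$ are independent. Its density is proportional to $p_0(w)\,\partial_e\mathcal G\,e^{-br^2/2}$.

The marginal $q_w$ solves the equation in (F1) with $F=\Pi\,\mathbb E[\nabla g\mid w]$. Therefore $D_{\rm FI}(q_w\|p_0)\le L^2\operatorname{Var}(v)\le c\delta^2$. By (F2), $\mathrm{TV}(q_w,p_0)\le c\delta$.

Next, (F1) with $U=g+br^2/2$ gives

$$\mathbb E|\nabla\log q+\nabla g+br\nabla\mathcal G|^2\le b^2\,\mathbb E\big[r^2|e-\nabla\mathcal G|^2\big]\le cb\delta^2 .$$

It follows that $\mathbb E|\partial_e\log(q/\nu)|^2\le c(b\delta^2+1)$. Under $\nu$ and given $w$, the variable $v$ is a 2-Lipschitz function of $r$, so its Poincaré constant is at most $4s^2$. The conditional laws of $v$ under $q$ and $\nu$ are thus within $c\delta$ in average total variation. Hence $\mathrm{TV}(q,\nu)\le c\delta$.

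Finally, $d\pi_s/d\nu$ is proportional to $H=e^{g(w+\bar ve)-g(x)}/\partial_e\mathcal G$. The function $r-v$ is $c\delta$-Lipschitz and $|\mathbb E_qr|\le cs$. So $|v-\bar v|\le2|r|+c\delta(1+|w|)$ pointwise, and

$$|\log H|\le c\delta(1+|w|^2+r^2/s^2).$$

The bracket has a uniformly bounded exponential moment under $\nu$. For small $\delta$ this gives $\mathbb E_\nu|H-1|\le c\delta$. We conclude that $\mathrm{TV}(q,\pi_s)\le c\delta$.

*Step 4: every steady state is aligned.* Here $t=\tilde\sigma^2b$. Lemma 2 gives $\operatorname{Var}(x)\le c$ and $|te|_C\le c\tilde\sigma$. Moreover,

$$te=e_n+\varepsilon C^{-1}\operatorname{Cov}(x,h),\qquad|C^{-1}\operatorname{Cov}(x,h)|_C\le\operatorname{sd}(h)\le c .$$

So Step 1 applies with $\delta=c(\varepsilon+\tilde\sigma)$. It gives $s^2\le c\tilde\sigma(\varepsilon+\tilde\sigma)$ and places $e$ near $\pm e_n$. Step 2 excludes the minus sign.

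This proves the bounds in (a). Under Assumption 2, the bound $\mathrm{TV}(q,\pi_s)\le1/2$ and Lemma 1 keep $|e|_C$ away from zero as $s\to0$. Then (8) gives (b).

*Step 5: existence.* We deform $\varepsilon$ to zero, where $a(B)=e_n$. The slope is jointly continuous in $(B,\varepsilon)$, by tightness and uniqueness.

For (a), solve $\tilde\sigma^2B=a(B)$ on $\{be:e\in\mathcal E,\ b_0\le b\le b_1\}$, with $b_1$ a large multiple of $\tilde\sigma^{-2}$. Steps 3 and 4 exclude boundary solutions throughout the deformation. At $\varepsilon=0$ the degree is one.

For (c), fix $b=\sigma^{-2}$ and seek a zero of the tangent field $e\mapsto\Pi a(be)$ on $\mathcal E$. Every zero is aligned, so (6) keeps it off the boundary. At $\varepsilon=0$, the field $\Pi e_n$ has a single nondegenerate zero. The degree is therefore nonzero, and Step 3 gives (c) for $\rho=0$.

Lemma 5 supplies solutions for small $\rho>0$. Their slopes equal $te$ with $t$ close to a value attained at $\rho=0$, so $t>0$. They are steady states for $\tilde\sigma^2=t\sigma^2$. The total variation bound and the order of $\tilde\sigma$ pass to them by convergence. ∎

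**Proof of Theorem 3.** Let $\mathcal L$ be the generator of (5), and let $C_x$ be the empirical covariance of the anchors. With Frobenius norms,

$$\mathcal L\operatorname{tr}C\le-\frac{2|K|^2}{\tilde\sigma^2}-\frac{|C|^2-\operatorname{tr}(CC_x)}{\rho^2}+c\operatorname{tr}C\le-\frac{2|K|^2}{\tilde\sigma^2}-\frac{|C|^2}{2\rho^2}+c.$$

So $\operatorname{tr}C$ does not explode. While it is bounded, the coefficients grow at most linearly, so solutions are global. Integrating in time gives, uniformly in $\tilde\sigma$ and $T\ge1$,

$$\mathbb E_{\bar\mu}|K|^2\le c\tilde\sigma^2,\qquad\mathbb E_{\bar\mu}|C|^2\le c. \tag{9}$$

Lemma 1 applies to each factor of $\pi_\sigma^\otimes$. In the limit, the $z^j$ have densities on $\mathcal M$, and $r(z^j)/\sigma$ become independent standard Gaussians $\xi^j$.

*Case $\tilde\sigma\le\sigma^{3/2}$.* By (9), $K/\sigma\to0$ in probability under $\bar\mu$. Under $\pi^\otimes_\sigma$, it converges in law to $J^{-1}\sum_j(z^j-\bar z)(\xi^j)^\top$, which is almost surely nonzero. So the two laws separate.

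*Case $\tilde\sigma>\sigma^{3/2}$.* Fix $R$, and put $\tau=R\sigma$ and $l=\min(1,\sqrt{\tilde\sigma})$. For small $\sigma$ we have $\tau\le l$. Let $\chi$ denote smooth cutoffs equal to one on the unit ball and zero outside the ball of radius two. Define

$$\Psi(z)=\sqrt{\tau^2+r_1(z)^2}\;\chi(r(z)/l)\,\chi(z/R).$$

Then $|\Psi|+|\nabla\Psi|\le c_R$. With $E=\{|r|\le\tau,\ |z|\le R\}$,

$$\nabla^2\Psi\succeq\frac{\mathbf 1_E}{3\tau}\nabla r_1\nabla r_1^\top-\frac{c_R}{l}I.$$

When $z^1$ lies in the support of $\Psi$, its drift is at most $c_R(l|K|/\tilde\sigma^2+|C|+1)$. Itô's formula and (9) give

$$\mathbb E_{\bar\mu}\big[\mathbf 1_E(z^1)\,|\nabla r_1(z^1)|_C^2\big]\le c_R\,\tau\,(l/\tilde\sigma+1/l)\le c_R\,\sigma^{1/4}.$$

So the event $\{z^1\in E,\ |\nabla r_1(z^1)|^2_C>1/R\}$ has vanishing $\bar\mu$-probability.

Under the limit of $\pi_\sigma^\otimes$, Assumption 2 gives $\nabla r_1(z^1)\cdot(z^2-z^1)\ne0$ almost surely. The limiting probability of the same event therefore tends to one as $R\to\infty$. ∎

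**Proof of Theorem 4.** Symmetry and (3) force $B=be_n$. In (4), $u$ is then an autonomous Langevin diffusion for its prior, and

$$dv=-\big[(1+b)v+b(h(u)-y)\big]dt+\sqrt2\,dW.$$

If $b\le-1$, then $v_t$ contains an independent Gaussian term of diverging variance, so no invariant law exists. If $b>-1$, the invariant law is unique, and hence symmetric.

By reversibility of $u$, we have $\operatorname{Cov}(h(u_0),h(u_t))=\int e^{-\omega t}\mu(d\omega)$ for a measure $\mu$ on $[0,\infty)$ with mass $S_0$ and first moment $S_1$. Put

$$f(b)=\int\frac{b}{1+b+\omega}\,\mu(d\omega).$$

Solving the linear equation for $v$ in stationarity gives

$$\operatorname{Cov}(v,h)=-f,\qquad\operatorname{Var}(v)=\frac{1+bf}{1+b},\qquad\operatorname{Cov}(v,r)=\frac{1-f}{1+b}.$$

Condition (3) and the residual variance become

$$\tilde\sigma^2b(1+bf)=1-f,\qquad\operatorname{Var}(r)=\frac{1-f}{1+b}+S_0-f. \tag{10}$$

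For $-1<b\le0$, the two sides of the first equation have opposite signs, or the left side is zero and the right side is one. On $b>0$, the function $f$ is nondecreasing from $0$ to $S_0$. So there is exactly one root, and the difference of the two sides changes sign there. At the root $f<1$, which gives $\operatorname{Var}(r)>S_0-1$.

The moment condition of Lemma 5 holds near this root, because $u$ is dissipative and $v$ solves a stable linear equation. Frozen cycles with $B=be_n$ and block-diagonal $C$ preserve the symmetry. The proof of Lemma 5 therefore applies within this class and gives steady states with $\rho>0$ that converge to $q$.

Now let $\tilde\sigma\to0$. If $S_0>1$, then $b$ stays bounded and $f\to1$, so $\operatorname{Var}(r)\to S_0-1$. If $S_0\le1$, then $b\to\infty$, and monotone convergence gives $b(S_0-f)\to S_0+S_1$. By (10), $\operatorname{Var}(r)\sim(1+S_1)/b$. The first equation in (10) gives:

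- $b=\tilde\sigma^{-2}$ if $S_0=0$;
- $\tilde\sigma^2b^2\to(1-S_0)/S_0$ if $0<S_0<1$;
- $\tilde\sigma^2b^3\to1+S_1$ if $S_0=1$.

Substituting these yields the table. ∎
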